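\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]

\title{Optimal Hardness of Approximate Partial Order Embedding\\ in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A similarity space is often learned from comparisons stating that one pair of items is closer than another. McFee and Lanckriet showed that it is NP-hard to decide whether such comparisons can be satisfied on the line. A learner might hope to escape this obstacle by using a richer geometry, by letting each comparison fail by a factor $\alpha$, or by giving up on a few comparisons.

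We show that, even with all three allowances, and even for comparisons that can be satisfied on the line, it is NP-hard to do much better than to ignore the data. For $n$ items in fixed dimension $d$, a grid achieves $\alpha=O(n^{1/d})$, and we prove that $\alpha=n^{1/d-\varepsilon}$ is NP-hard. For large constant $\alpha$, random placement fails on an $O(\alpha^{-d})$ fraction of the comparisons, and we prove that $\alpha^{-d-\varepsilon}$ is NP-hard. These are special cases of bounds that hold for every metric space in terms of its packing numbers. In Euclidean space, we extend the trade-off between $\alpha$ and dimension all the way down to $\alpha=1$.
\end{abstract}

\section{Introduction}

Retrieval and recommendation systems commonly represent items by points, so that nearby points correspond to similar items. The supervision for such a representation is frequently ordinal: we are told that $i$ and $j$ should be closer than $k$ and $\ell$, but not by how much. \citet{ml} organize a consistent collection of these comparisons as a partial order on pairs. They observe that any such order on $n$ items can be realized in $\R^{n-1}$, and prove, by a reduction from Betweenness \citep{opatrny}, that realizability in $\R^1$ is NP-hard to decide. They call this decision problem \emph{1-POE}.

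Exact realizability has been studied further in several forms. In each fixed dimension $d\geq2$, it is complete for the existential theory of the reals, already for preference rankings \citep{peters}. Some orders need dimension linear in $n$ \citep{bilu,ci}, and \citet{avdiukhin} bound the dimension in terms of the number of comparisons. For the related problem of rank minimization, gap hardness is known for matrix completion \citep{chawin} and for matrix subspaces over finite fields \citep{grt}.

Approximation has mostly been measured by counting satisfied comparisons. \citet{fan} give an algorithm for dense instances on the line. In general, \citet{acl} show under the Unique Games Conjecture that accuracy $1/2+\varepsilon$ is hard to achieve in any dimension, on instances that are nearly realizable on the line. Counting, however, does not distinguish a narrow miss from a gross error. All comparisons in the instances of \citet{acl} concern distances to one anchor, so placing every other item at distance 1 from the anchor misses each comparison only by a tie.

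The size of an error is the main concern in the theory of metric embeddings. Minimum distortion is NP-hard to approximate within about $n^{1/12}$ on the line \citep{badoiu} and within about $n^{1/(22d-10)}$ in $\R^d$ \citep{ms}. The ordinal relaxation of \citet{alon08} measures an inverted comparison by a ratio of distances in an input metric. Both notions require numerical input, which a partial order does not supply. We therefore measure errors in the learned space, as \citet{ihara} do for similar/dissimilar labels. A comparison holds with \emph{slack} $\alpha$ if the supposedly shorter distance is less than $\alpha$ times the supposedly longer one.

This suggests three ways to make 1-POE easier, which we allow simultaneously:
\begin{enumerate}
\item The embedding may use any metric space in place of the line.
\item Each comparison need only hold with slack $\alpha$.
\item A small fraction of the comparisons may fail altogether.
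\end{enumerate}
With enough of these allowances, one can succeed without reading the comparisons. Our aim is to show that the problem remains NP-hard almost up to that point.

\subsection{Contributions}

Let $\pack_\M(s)$ be the largest number of points in a metric space $\M$ whose pairwise distances agree up to a factor $s$. If $\pack_\M(s)\geq n$ for some $s<\alpha$, then every instance can be embedded in $\M$ with slack $\alpha$. Our main result, Theorem~\ref{thm:main}, is a near converse. It is NP-hard to distinguish instances that are realizable on the line from instances that cannot be embedded with slack $\alpha\leq n$ in \emph{any} space with $\pack_\M(4\alpha)\leq n^{1-\varepsilon}$. The theorem also bounds the fraction of failed comparisons, and Theorem~\ref{thm:const} makes this fraction independent of $n$ when the slack and packing number are constant. Both theorems use only triadic comparisons. For Euclidean space, Theorem~\ref{thm:euclid} uses general comparisons to replace $4\alpha$ by $1+O(\alpha-1)$.

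Table~\ref{tab} lists some consequences. Its first row, with $d=1$, strengthens the NP-hardness of 1-POE to an inapproximability factor of $n^{1-\varepsilon}$, whose exponent is optimal. All reductions are deterministic and use no unproved conjecture. We do not address accuracy $1/2+\varepsilon$ at $\alpha=1$, so the result of \citet{acl} is complementary to ours.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
Setting & Quantity & Always attainable & NP-hard\\
\hline
$\R^d$, $d$ fixed & slack & $O(n^{1/d})$ & $n^{1/d-\varepsilon}$\\
$\R^d$, $d$ fixed, large constant $\alpha$ & failed fraction & $O(\alpha^{-d})$ & $\alpha^{-d-\varepsilon}$\\
Norm chosen by the learner, $\alpha=1$ & dimension & $O(\log n)$ & $(1-\varepsilon)\log_9 n$\\
Euclidean, $\alpha=1+\delta$ & dimension & $O(\delta^{-2}\log n)$ & $\Omega(\delta^{-2}\log n/\log(1/\delta))$
\end{tabular}
\caption{Approximate embedding of instances that are realizable on the line. The last row holds for $n^{-1/2+\varepsilon}\leq\delta<1/1200$.\label{tab}}
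\end{table}

Section~\ref{sec:packing} describes the embeddings that ignore the data. Section~\ref{sec:rules} converts a formula into a system of implications, and Section~\ref{sec:geometry} expresses these implications by comparisons. We prove hardness for general metric spaces in Section~\ref{sec:hard} and for Euclidean space in Section~\ref{sec:euclid}. Section~\ref{sec:conclusion} concludes.

\subsection{Preliminaries}

Let $\X$ be a set of $n$ items. A \emph{comparison} $ij\prec k\ell$ involves two unordered pairs, each consisting of two distinct items. It is \emph{triadic} if the pairs share an item. A set $\C$ of comparisons is a directed graph on pairs. If this graph is acyclic, it generates a partial order, and we call $(\X,\C)$ an \emph{instance}. In a \emph{weighted} instance the comparisons have positive weights summing to 1, and fractions of comparisons refer to these weights.

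Let $(\M,\dist)$ be a metric space and $\alpha\geq1$. A map $g:\X\to\M$, not necessarily injective, satisfies $ij\prec k\ell$ \emph{with slack $\alpha$} if
\[
\dist(g(i),g(j))<\alpha\,\dist(g(k),g(\ell)).
\]
Otherwise the comparison \emph{fails}. We write $\err_\alpha(g)$ for the total weight of failed comparisons, and call $g$ an \emph{$\alpha$-embedding} if none fails. An instance is \emph{realizable on the line} if it has a 1-embedding in $\R$. After rescaling, this is the unit-margin condition of 1-POE.

The \emph{spread} of a finite set is the ratio of the largest to the smallest distance between distinct points, and is 1 for a single point. Thus $\pack_\M(s)$ is the supremum of the sizes of subsets of $\M$ with spread at most $s$.

The reductions rely on two published results. The first is a consequence of the explicit extractors of \citet{guv}, applied with min-entropy $2b$, output length $b$ and error $1/2$. The outputs of such an extractor, taken over all seeds, cover at least half of $\{0,1\}^b$.

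\begin{lemma}\label{lem:ext}
For $m\geq2b\geq2$ there are $D\leq m^{O(1)}$ functions $E_1,\dots,E_D:\{0,1\}^m\to\{0,1\}^b$, uniformly computable in time polynomial in $m$, with the following property. For every $S\subseteq\{0,1\}^m$ with $|S|\geq2^{2b}$, some $j$ satisfies $|E_j(S)|\geq2^b/(2D)$.
\end{lemma}

The second is the PCP theorem \citep{as,almss} combined with parallel repetition \citep{raz}.

\begin{lemma}\label{lem:lc}
For each fixed $\zeta\in(0,1/2)$, a formula can be converted in polynomial time into a bipartite multigraph, a label set $\Lambda$ of size $\zeta^{-O(1)}$, and a map $\pi:\Lambda\to\Lambda$ for each edge $(u,v)$. An edge is satisfied if $\pi$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction.
\end{lemma}

\section{A packing view of slack}\label{sec:packing}

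Suppose that $\M$ contains $P$ points of spread less than $\alpha$. A map into these points satisfies $ij\prec k\ell$ with slack $\alpha$ whenever $k$ and $\ell$ receive different points. Two facts follow.
\begin{enumerate}
\item If $P\geq n$, any injection into the $P$ points is an $\alpha$-embedding.
\item A uniformly random map into the $P$ points has expected error at most $1/P$.
\end{enumerate}
For a fixed norm on $\R^d$, the grid $\{1,\dots,k\}^d$ has spread $O(k)$. This gives the upper bounds in the first two rows of Table~\ref{tab}. The last row comes from applying the lemma of \citet{jl} to a regular simplex, and the third is verified in Appendix~\ref{app}.

Conversely, consider a set with minimum distance 1 and diameter at most $4\alpha$ in a $d$-dimensional normed space $\M$. The open balls of radius $1/2$ around its points are disjoint and lie in a ball of radius $4\alpha+1/2$. Comparing volumes gives
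\begin{equation}\label{eq:volume}
\pack_\M(4\alpha)\leq(9\alpha)^d.
\end{equation}
To match the upper bounds, it therefore suffices to force a large set of spread $4\alpha$ into every $\alpha$-embedding.

There are two difficulties. The forced set must contain nearly as many points as the entire instance, and slack multiplies along every chain of comparisons. The next section deals with the first. For the second, we will use long chains only to confine many points to a small number of distance scales. One scale then contains many of them, and a single comparison separates any two.

\section{Rule systems}\label{sec:rules}

We first describe a combinatorial object in which a satisfiable formula allows each ``output'' to take one value, while an unsatisfiable formula forces some outputs to take many.

\begin{defn}[Rule system]
A rule system with parameters $(J,K,B,w)$, where $B\geq3$ and $w\geq2$, consists of a finite set $\Omega$ of \emph{cells}, a \emph{root} $\omega_0\in\Omega$, and $J$ \emph{tests}. Each test has
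\begin{itemize}
\item a nonempty list of \emph{rules} $\omega\to\omega_1\vee\dots\vee\omega_k$ with $k\geq1$, whose sizes $k+1$ sum to at most $B$;
\item a list of $K$ \emph{outputs}, each a sequence $y=(y(1),\dots,y(w))$ of distinct non-root cells.
\end{itemize}
A set $A\subseteq\Omega$ is \emph{closed} under a rule if $\omega\in A$ implies that some $\omega_i$ on its right side is in $A$. A \emph{solution} is a set that contains $\omega_0$, is closed under all rules, and contains at most one cell of each output.
\end{defn}

In an embedding, a cell will be represented by a distance, and rules will hold only up to a large factor. Given $\len:\Omega\to[0,\infty)$ and $\lambda\geq1$, call a test \emph{intact} if each of its rules satisfies
\[
\len(\omega)\leq\lambda\max_{1\leq i\leq k}\len(\omega_i).
\]
A cell $\omega$ is \emph{long} if $\len(\omega)\geq\lambda^{-B}\len(\omega_0)$. An output is \emph{rich} if at least $w/K$ of its cells are long.

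\begin{defn}[Dispersing system]
A rule system is dispersing if, for every $\len$ and $\lambda$ under which at least $J/2$ tests are intact, at least $J/4$ tests have a rich output.
\end{defn}

We give two constructions in which $K$ is much smaller than $w$. Throughout, $c\geq1$ is a sufficiently large absolute constant, and $w=2^b$. We identify $\{0,1\}^b$ with $\{1,\dots,w\}$.

\subsection{Outputs of polynomial size}

The closed sets in the first construction are the locally consistent families of existential pebble games \citep{kv}. The passage from unsatisfiability to long lists is in the spirit of \citet{bk}, whose lists have constant size. We reach polynomial size by hashing prefixes of an assignment. The use of extractors to obtain hardness factors of the form $n^{1-\varepsilon}$ follows \citet{zuckerman}.

By adding unused variables, we may assume that a formula with $m$ variables has size at most $m$, and that $m$ exceeds any given constant.

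\begin{lemma}\label{lem:poly}
Given a formula $\varphi$ with $m$ variables and a power of two $w$ with $m\leq w\leq2^{m/2}$, one can construct in time polynomial in $w$ a rule system with
\[
J=1,\qquad K\leq m^c,\qquad |\Omega|\leq B\leq w^c.
\]
It has a solution if $\varphi$ is satisfiable, and is dispersing otherwise.
\end{lemma}

\begin{proof}
Choose a prime $q$ with $mw^4<q\leq2mw^4$. Build a straight-line program with Boolean input registers $x_1,\dots,x_m$, in which every other register is a \emph{gate}, that is, a function of at most two earlier registers. Each register has a specified range of size at most $q$. The program has registers computing $\varphi(x)$ and
\[
h_{t,i}=\sum_{k\leq i}x_kt^k\bmod q,\qquad y_{j,i}=E_j(x_1,\dots,x_i,0,\dots,0),
\]
for all $t\in\mathbb{F}_q$, $1\leq i\leq m$ and $1\leq j\leq D$, where the $E_j$ come from Lemma~\ref{lem:ext}. The computations of $h_{t,i}$ and $y_{j,i}$ use only the inputs $x_1,\dots,x_i$. The program has size polynomial in $w$.

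A cell is an assignment of values to at most five registers, and the root is the empty assignment. Each register $y_{j,i}$ gives an output, consisting of the $w$ cells $\{y_{j,i}=a\}$. Hence $K=mD\geq2D$. Call a cell \emph{faulty} if it assigns 0 to the register for $\varphi$, or if it assigns a gate and all of that gate's arguments inconsistently. The single test has these rules:
\begin{itemize}
\item \emph{Restriction:} $\sigma\to\sigma'$ whenever $\sigma'\subset\sigma$.
\item \emph{Extension:} $\sigma\to\bigvee_a(\sigma\cup\{v=a\})$ whenever $\sigma$ assigns at most four registers, none of them $v$.
\item \emph{Fault:} $\sigma\to\{y_{1,1}=a\}$ for every faulty $\sigma$ and every $a$.
\end{itemize}
The size bounds follow. If $x$ satisfies $\varphi$, the cells that agree with the run of the program on $x$ form a solution.

Now suppose that $\varphi$ is unsatisfiable and the test is intact. For each rule, draw an arc from its left side to a cell of greatest length on its right side. Let $A$ be the set of cells reachable from the root. Then $A$ is closed under all rules. There are at most $B$ arcs, so every cell of $A$ is long. Assume, for a contradiction, that no output is rich. The fault rules then show that $A$ has no faulty cell.

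Say that $\sigma\in A$ \emph{fixes} a register $v$ to $a$ if every cell of $A$ that contains $\sigma$ and assigns $v$ gives it the value $a$. If $\sigma$ assigns at most two registers, the following hold.
\begin{enumerate}
\item[(i)] If $\sigma$ fixes $v$ to $a$, then $a$ is unique and $\{v=a\}\in A$. This follows by extension and restriction.
\item[(ii)] If $\sigma$ fixes the arguments of a gate $v$, then it fixes $v$ to the value computed from them. Indeed, take a cell of $A$ that contains $\sigma$ and assigns $v$. Restrict it to $\sigma$ and $v$, and extend it to the arguments of $v$. At most five registers are involved, and the result is not faulty.
\end{enumerate}

We claim that for each $i$ there is a register $z_i$ such that every cell $\{z_i=a\}\in A$ fixes all of $x_1,\dots,x_i$. Take $z_1=x_1$. Given $z_{i-1}$, every cell of $A$ on the two registers $z_{i-1},x_i$ fixes $(x_1,\dots,x_i)$ to some string. Let $S\subseteq\{0,1\}^i$ be the set of these strings. By (ii) and (i), $A$ contains $\{y_{j,i}=E_j(u,0,\dots,0)\}$ for every $u\in S$ and every $j$. No output is rich, so Lemma~\ref{lem:ext} gives $|S|<w^2$.

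Two distinct strings $u$ have the same value of $\sum_ku_kt^k$ for at most $m$ elements $t\in\mathbb{F}_q$. Since $q>m|S|^2$, some $t$ makes this hash injective on $S$. Put $z_i=h_{t,i}$. Consider a cell of $A$ that contains $\{z_i=a\}$ and assigns $x_k$, where $k\leq i$. Restrict it to $z_i,x_k$, and extend it to $z_{i-1},x_i$. The restriction of the resulting cell to $z_{i-1},x_i$ fixes some $u\in S$. By (ii), the hash of $u$ is $a$, so $u$ is determined by $a$. The value assigned to $x_k$ is $u_k$, which proves the claim.

Some cell $\{z_m=a\}$ belongs to $A$, and it fixes every input. By (ii) it fixes the register for $\varphi$ to 0. By (i), $A$ contains a faulty cell, a contradiction.
\end{proof}

\subsection{Outputs of constant size}

To obtain an error bound independent of $n$, we need many small tests.

\begin{lemma}\label{lem:small}
For each fixed $w=2^b$ with $b\geq2$, a formula can be converted in polynomial time into a rule system with $K\leq b^c$ and $B\leq w^c$. It has a solution if the formula is satisfiable, and is dispersing otherwise.
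\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lc} with $\zeta=1/(8w^4)$. Write the labels as binary strings of a common length between $2b$ and $O(b)$, and take the corresponding functions $E_1,\dots,E_D$. Besides the root, there are cells $(v,a)$ and $(v,j,a')$ for each vertex $v$, label $a$, index $j\leq D$ and string $a'\in\{0,1\}^b$. An edge $(u,v)$ with map $\pi$ gives a test with the rules
\[
\omega_0\to\bigvee_a(u,a),\quad (u,a)\to(v,\pi(a)),\quad (u,a)\to(u,j,E_j(a)),\quad (v,a)\to(v,j,E_j(a)).
\]
Its $K=2D$ outputs are $(u,j,\cdot)$ and $(v,j,\cdot)$. The size bounds are immediate, and a labeling that satisfies every edge gives a solution.

Suppose the formula is unsatisfiable and at least $J/2$ tests are intact. Put
\[
S_v=\{a:\len(v,a)\geq\lambda^{-2}\len(\omega_0)\}.
\]
For an intact edge $(u,v)$, some $a\in S_u$ has $\pi(a)\in S_v$. Label each vertex independently and uniformly from its set, or arbitrarily if the set is empty. An intact edge with $|S_u|,|S_v|<w^2$ is satisfied with probability at least $w^{-4}$, so there are at most $J/8$ such edges. Thus at least $J/4$ intact edges have an endpoint $v$ with $|S_v|\geq w^2$. For this endpoint all cells $(v,j,E_j(a))$ with $a\in S_v$ are long, and Lemma~\ref{lem:ext} gives a rich output.
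\end{proof}

\section{From rules to comparisons}\label{sec:geometry}

A rich output is still small compared with the system that produced it. We remedy this by attaching a new copy of the system to each output cell, and repeating to depth $L$. Fix a rule system and an integer $L\geq1$, and put $r=w^L$.

\subsection{Construction}

A \emph{letter} is a pair $(y,a)$, where $y$ is one of the $JK$ outputs, counted separately for each test, and $1\leq a\leq w$. A \emph{word} is a sequence of at most $L$ letters, and is \emph{full} if it has exactly $L$. The $r$ full words with a given sequence of outputs form a \emph{star}. Within each star, give the words distinct numbers $\nu(\tau)\in\{1,\dots,r\}$.

Create an origin $o$, an item $p(\emptyset)$, and an item $p(\tau,\omega)$ for each non-full word $\tau$ and each cell $\omega\neq\omega_0$. The copies are attached to one another by the naming conventions
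\[
p(\tau(y,a))=p(\tau,y(a)),\qquad p(\tau,\omega_0)=p(\tau),
\]
where $\tau(y,a)$ denotes $\tau$ followed by the letter $(y,a)$.

An \emph{accumulator} for a list of items $v_1,\dots,v_k$ consists of new items $z_1,\dots,z_k$ and the comparisons
\[
z_{j-1}z_j\prec z_{j-1}v_j\qquad(1\leq j\leq k),
\]
where $z_0=o$. Its \emph{end} is $z_k$. The instance has four parts, all triadic.
\begin{enumerate}
\item[(C1)] For each non-full word $\tau$, each test, and each rule $\omega\to\omega_1\vee\dots\vee\omega_k$ of that test, add an accumulator listing each of $p(\tau,\omega_1),\dots,p(\tau,\omega_k)$ three times. If its end is $z$, add $o\,p(\tau,\omega)\prec o\,z$.
\item[(C2)] Add an accumulator listing $p(\emptyset)$ six times, and call its end $e$.
\item[(C3)] For each full word $\tau$, add an item $s_\tau$ and the comparisons $o\,p(\tau)\prec o\,s_\tau$ and $o\,s_\tau\prec o\,e$.
\item[(C4)] For $\tau,\tau'$ in the same star with $\nu(\tau)<\nu(\tau')$, add $s_\tau o\prec s_\tau s_{\tau'}$.
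\end{enumerate}

Divide the comparisons into $L+3$ \emph{classes} of equal total weight. There is one class for each word length in (C1), and one for each of (C2), (C3) and (C4). The last three are weighted uniformly. In a class from (C1), divide the weight equally among the (word, test) pairs, and then equally among the at most $3B$ comparisons of each pair.

\subsection{Embedding a solution}

\begin{lemma}\label{lem:complete}
The comparisons are acyclic. If the rule system has a solution, they are realizable on the line.
\end{lemma}

\begin{proof}
Place $o$ at 0. Whenever all items $p(\cdot)$ have positive positions on a line, place each accumulator by $z_j=z_{j-1}-v_j/2$. Since $z_{j-1}\leq0<v_j$, its comparisons hold. The end of an accumulator in (C1) then lies at distance $\frac32\sum_ip(\tau,\omega_i)$ from $o$, and $e=-3p(\emptyset)$.

For acyclicity, put every $p(\cdot)$ at 1 on the first coordinate axis, and put each $s_\tau$ at 2 on a new axis of its own. Every comparison holds strictly in this Euclidean configuration, so there is no cycle.

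Now let $A$ be a solution. Call a word \emph{true} if $y(a)\in A$ for each of its letters $(y,a)$. Each star has at most one true word. Choose any $0<\eta\leq3^{-r}$. Put $p(\tau,\omega)$ at 1 if $\tau$ is true and $\omega\in A$, and at $\eta$ otherwise. This respects the naming conventions, and $p(\tau)=1$ exactly when $\tau$ is true. Because $A$ is closed, every rule has $p(\tau,\omega)\leq\max_ip(\tau,\omega_i)$. Hence (C1) holds, and (C2) holds with $e=-3$.

Put $s_\tau$ at 2 if $\tau$ is true, and at $-3^{\nu(\tau)}\eta$ otherwise. Then $p(\tau)<|s_\tau|<3$, which is (C3). In (C4), if one word is true, the origin lies strictly between the two items. If neither is true, their distance is at least $2|s_\tau|$.
\end{proof}

\subsection{Extracting a packing}

For the converse we use only the triangle inequality. Given $\alpha\geq1$, define
\begin{equation}\label{eq:param}
\lambda=(3\alpha)^{3B},\quad\theta=(8K^2)^{-L},\quad T=\lceil6B^2L\log_2(3\alpha)\rceil,\quad Q=\frac{8(L+3)T}{\theta^2}.
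\end{equation}
Although $\lambda$ is very large, only its logarithm enters $Q$.

\begin{lemma}\label{lem:sound}
Suppose that the rule system is dispersing and that $\pack_\M(4\alpha)\leq P\leq r/Q$. Then every $g:\X\to\M$ has $\err_\alpha(g)\geq1/(QP)$.
\end{lemma}

\begin{proof}
Suppose not. Since $P\geq1$, the failed share of the weight of each class is less than
\begin{equation}\label{eq:share}
\frac{\theta^2}{8TP}\leq\frac{\theta}{12B}.
\end{equation}
Write $|v|=\dist(g(o),g(v))$ and $\Delta=|p(\emptyset)|$.

If no comparison of an accumulator fails, then
\[
|z_j|\leq|z_{j-1}|+\alpha(|z_{j-1}|+|v_j|)\leq3\alpha\max\{|z_{j-1}|,|v_j|\},
\]
so $|z_k|\leq(3\alpha)^k\max_j|v_j|$. Consequently, if no comparison belonging to a word $\tau$ and a given test fails, that test is intact for $\len(\omega)=|p(\tau,\omega)|$ and our $\lambda$. By \eqref{eq:share}, none of the six comparisons in (C2) fails. The first of them gives $\Delta>0$, and together they give $|e|\leq\lambda\Delta$.

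Call a word $\tau$ with $i$ letters \emph{long} if $|p(\tau)|\geq\lambda^{-Bi}\Delta$, and let $\beta_i$ be the fraction of words with $i$ letters that are long. We claim that $\beta_i\geq(8K^2)^{-i}$. This is clear for $i=0$. Call a non-full word \emph{damaged} if more than half of its tests contain a failed comparison. At least a $1/(6B)$ share of the weight of a damaged word fails, so by \eqref{eq:share} at most a $\theta/2$ fraction of the words of each length are damaged.

If $\tau$ is long and undamaged, the dispersing property gives at least $J/4$ rich outputs in its copy of the system. So at least $(J/4)(w/K)$ of its $JKw$ one-letter extensions are long. Inductively $\beta_i\geq\theta$, and therefore
\[
\beta_{i+1}\geq\frac{\beta_i-\theta/2}{4K^2}\geq\frac{\beta_i}{8K^2}.
\]
This proves the claim. In particular,
\begin{equation}\label{eq:long}
\beta_L\geq\theta.
\end{equation}

Call a full word \emph{good} if it is long and neither of its comparisons in (C3) fails. Let $Z$ be the number of stars. By \eqref{eq:share} and \eqref{eq:long}, the number $G$ of good words is at least $\theta Zr/2$. For a good word, $|s_\tau|$ lies in
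\begin{equation}\label{eq:interval}
I=\bigl(\lambda^{-BL}\Delta/\alpha,\ \alpha\lambda\Delta\bigr).
\end{equation}
The ratio of the endpoints is at most $\lambda^{BL+2}\leq2^T$. Starting at its left endpoint, we can thus cover $I$ by $T$ intervals of the form $[R,2R)$, which we call \emph{scales}.

Form a graph on the good words whose edges are the failed comparisons of (C4). Consider an independent set lying in one star, with all its values $|s_\tau|$ in one scale $[R,2R)$. The corresponding points $g(s_\tau)$ have pairwise distances greater than $R/\alpha$, by (C4), and less than $4R$. There are therefore at most $P$ of them. Hence every independent set of the graph has size at most $ZTP$.

Since $r\geq QP$, we have $G\geq2ZTP$. By Tur\'an's theorem, the number of edges is at least
\[
\frac{G^2}{2ZTP}-\frac G2\geq\frac{G^2}{4ZTP}\geq\frac{\theta^2Zr^2}{16TP}.
\]
There are fewer than $Zr^2/2$ comparisons in (C4), so a share of at least $\theta^2/(8TP)$ of them fails. This contradicts the bound on the failed share of each class.
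\end{proof}

\section{Hardness of approximate embedding}\label{sec:hard}

It remains to choose parameters so that $Q$ is a small power of $r$. Given $\varepsilon\in(0,1)$, put $\gamma=\varepsilon/15$ and $L=\lceil c/\gamma\rceil$. If $B\leq w^c$ and $K\leq w^\gamma$, then $B\leq r^\gamma$ and $K^L\leq r^\gamma$. With constants depending only on $\varepsilon$, it follows that
\begin{equation}\label{eq:sizes}
\theta^{-1}=O(r^{2\gamma}),\qquad T=O(r^{2\gamma}\log(3\alpha)),\qquad Q=O(r^{6\gamma}\log(3\alpha)).
\end{equation}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, there is a polynomial-time reduction from a formula $\varphi$ to a weighted triadic instance on $n\geq|\varphi|$ items with the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, the instance is realizable on the line.
\item If $\varphi$ is unsatisfiable, then for every $\alpha\in[1,n]$, every metric space $\M$ with $\pack_\M(4\alpha)\leq n^{1-\varepsilon}$, and every $g:\X\to\M$,
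\[
\err_\alpha(g)\geq\frac{n^{-\varepsilon}}{\pack_\M(4\alpha)}.
\]
In particular, there is no $\alpha$-embedding in $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Pad $\varphi$ so that $m$ is large, and let $w$ be the least power of two that is at least $m^{c/\gamma}$. Apply Lemma~\ref{lem:poly} and the construction of Section~\ref{sec:geometry}. This takes polynomial time, since $L$ is constant. The first property is Lemma~\ref{lem:complete}.

There are at most $2(Kw)^L$ words, each contributing $O(B)$ items. Thus $r\leq n=O(r^{1+2\gamma})$. For large $m$ and all $\alpha\leq n$, \eqref{eq:sizes} gives
\begin{equation}\label{eq:final}
Q\leq r^{7\gamma}\leq n^\varepsilon,\qquad n^{1-\varepsilon}\leq r^{1-7\gamma}\leq r/Q.
\end{equation}
The second property is now Lemma~\ref{lem:sound} with $P=\pack_\M(4\alpha)$.
\end{proof}

When the slack and the packing number are constant, the loss $n^{-\varepsilon}$ can be replaced by a constant.

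\begin{theorem}\label{thm:const}
For every $\varepsilon\in(0,1)$ and every sufficiently large constant $P$, it is NP-hard to distinguish the following two kinds of weighted triadic instance.
\begin{enumerate}
\item The instance is realizable on the line.
\item For every $\alpha\in[1,P]$, every map $g$ into a metric space $\M$ with $\pack_\M(4\alpha)\leq P$ has $\err_\alpha(g)\geq P^{-1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=2^b$ be least such that $r=w^L\geq P^2$, and use Lemma~\ref{lem:small} in the construction. For large $P$ we have $K\leq b^c\leq w^\gamma$. Since $r\leq2^LP^2$, \eqref{eq:sizes} gives $Q\leq r^{7\gamma}\leq P^\varepsilon$ for all $\alpha\leq P$. In particular $P\leq r/Q$, and Lemmas~\ref{lem:complete} and~\ref{lem:sound} apply.
\end{proof}

Substituting \eqref{eq:volume} into the two theorems, and decreasing $\varepsilon$ in the second, yields the first three rows of Table~\ref{tab}.

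\begin{corollary}
For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish triadic instances that are realizable on the line from those that have no $\alpha$-embedding in any $d$-dimensional normed space, for any $d\geq1$ and $\alpha\geq1$ with $(9\alpha)^d\leq n^{1-\varepsilon}$.

For fixed $d$ and sufficiently large constant $\alpha$, it is NP-hard to distinguish weighted triadic instances that are realizable on the line from those for which every map into a $d$-dimensional normed space has $\err_\alpha\geq\alpha^{-d-\varepsilon}$.
\end{corollary}

\section{Small slack in Euclidean space}\label{sec:euclid}

The factor 4 in Theorem~\ref{thm:main} matters when $\alpha$ is close to 1. Euclidean space of dimension $O(\log n)$ contains $n$ points of spread 4, whereas spread close to 1 requires many more dimensions. Inner products allow us to close this gap.

\begin{theorem}\label{thm:euclid}
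For every $\varepsilon\in(0,1)$, there is a polynomial-time reduction from a formula $\varphi$ to an instance on $n\geq|\varphi|$ items with the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, the instance is realizable on the line.
\item If $\varphi$ is unsatisfiable, $d\geq1$, $\delta\geq0$, and the instance has a $(1+\delta)$-embedding in Euclidean $\R^d$, then
\[
\pack_{\R^d}(1+4000\delta)\geq n^{1-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The proof uses the identity
\begin{equation}\label{eq:polar}
2\langle a'-a,b'-b\rangle=\|a'-b\|^2+\|a-b'\|^2-\|a-b\|^2-\|a'-b'\|^2.
\end{equation}
It bounds $|\langle a'-a,b'-b\rangle|$ by the difference between the largest and smallest of the four squared distances. Strict comparisons cannot declare these distances equal, so we compare them with distances between nearby copies of the points. A separate \emph{ladder} of items either supplies a very small distance, which keeps the copies nearby, or supplies the required packing itself.

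\begin{proof}
Start with the instance of Theorem~\ref{thm:main}. In this proof, $\lambda$, $T$ and $I$ denote the quantities in \eqref{eq:param} and \eqref{eq:interval} for slack 2. Put $H=T+\lceil\log_2r\rceil$.

\emph{Construction.} The ladder has $H$ \emph{rungs}, each with its own items $a_1,a_1',\dots,a_r,a_r'$. Within a rung, the pairs $a_ia_i'$ have \emph{level} 1. A pair joining $\{a_i,a_i'\}$ to $\{a_j,a_j'\}$ with $j<i$ has level $i$. For each full word $\tau$, also add four items $f_\tau^+,f_\tau^-,\hat f_\tau^+,\hat f_\tau^-$. Add the following comparisons.
\begin{enumerate}
\item[(E1)] Within a rung, each pair precedes every pair of higher level. Each pair in rung $h<H$ precedes every pair in rung $h+1$, and each pair in rung $H$ precedes $o\,e$.
\item[(E2)] The pairs $f_\tau^+\hat f_\tau^+$ and $f_\tau^-\hat f_\tau^-$ precede the pair $a_1a_1'$ of rung 1.
\item[(E3)] The pairs $o\,f_\tau^+$ and $o\,p(\tau)$ precede $\hat f_\tau^+\hat f_\tau^-$, which precedes $o\,e$.
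\item[(E4)] For distinct $\tau,\tau'$ in one star, each of the four pairs $f_\tau^\pm f_{\tau'}^\pm$ precedes each of the four pairs $\hat f_\tau^\pm\hat f_{\tau'}^\pm$.
\end{enumerate}
We have added $2rH+4K^Lr=O(r^{1+2\gamma})$ items, so \eqref{eq:final} still holds.

\emph{Satisfiable formulas.} In rung $h$, put $a_i$ at $4^i$ and $a_i'$ at $4^i+1$, in units of $\kappa4^{(r+1)h}$. In these units, pairs of level 1 have length 1, and pairs of level $i\geq2$ have length between $3\cdot4^{i-1}-1$ and $4^i$. Choose $\kappa>0$ so that every rung has diameter at most $1/2$. Let $3r\xi$ be the length of $a_1a_1'$ in rung 1, and place the old items as in Lemma~\ref{lem:complete}, with $\eta\leq\xi$. Then (E1) holds. With $\chi_\tau=1$ for true words and $\chi_\tau=0$ otherwise, put
\[
f_\tau^\pm=\pm\chi_\tau,\qquad\hat f_\tau^\pm=\pm\bigl(\chi_\tau+\xi\nu(\tau)+\xi r\chi_\tau\bigr).
\]
Each item is within $2r\xi$ of its hatted copy, which gives (E2). The length of $\hat f_\tau^+\hat f_\tau^-$ is between $2\chi_\tau+2\xi$ and $2+4r\xi<3$, which gives (E3). In (E4), if neither word is true, the unhatted distances are 0 and the hatted distances are at least $\xi$. If one is true, they are 1 and at least $1+\xi$, respectively.

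\emph{Acyclicity.} For any formula, give the old pairs their lengths in the Euclidean configuration of Lemma~\ref{lem:complete}, where $o\,p(\tau)$ has length 1 and $o\,e$ has length 3. Give the pairs within rungs the lengths just described. Assign 0 to the pairs joining an item to its hatted copy, 1 to the pairs $o\,f_\tau^+$ and $f_\tau^\pm f_{\tau'}^\pm$, and 2 to pairs of hatted items. These numbers increase along every comparison.

\emph{Unsatisfiable formulas.} Consider an $\alpha$-embedding in $\R^d$ with $\alpha=1+\delta$, and identify items with their images. If $\alpha>n$, then $n$ equally spaced collinear points prove the assertion. If $\alpha\leq n$ and $\delta\geq1/1200$, then Lemma~\ref{lem:sound} gives $\pack_{\R^d}(4\alpha)>r/Q\geq n^{1-\varepsilon}$. This suffices, because $4\alpha\leq1+4000\delta$.

Assume from now on that $\delta<1/1200$. Put $N=\lfloor\theta r/(100T)\rfloor$. By \eqref{eq:sizes} and \eqref{eq:final}, $N\geq n^{1-\varepsilon}$ for large $m$. We will find $N$ unit vectors whose pairwise inner products have absolute value at most
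\begin{equation}\label{eq:orth}
288\delta+48/r.
\end{equation}
Let $D_h>0$ be the diameter of rung $h$. There are two cases.

Suppose first that $D_h<2D_{h-1}$ for some $h\geq2$. In rung $h$, let $M_i$ be the largest squared length of a pair of level at most $i$, and let $M=M_r=D_h^2$. The vectors $u_i=a_i'-a_i$ satisfy $\|u_i\|^2>D_{h-1}^2/\alpha^2>M/8$. For $i\geq2$, squared lengths of level $i$ lie between $M_{i-1}/\alpha^2$ and $M_i$. By \eqref{eq:polar}, for $j<i$,
\[
|\langle u_i,u_j\rangle|\leq M_i-M_{i-1}/\alpha^2\leq(M_i-M_{i-1})+2\delta M.
\]
The increments $M_i-M_{i-1}$ are nonnegative and sum to at most $M$. So at least $r/2-1\geq N$ indices $i\geq2$ have increment at most $2M/r$. After normalization, their vectors have inner products of absolute value at most $16\delta+16/r$, which is within \eqref{eq:orth}.

Suppose instead that $D_h\geq2D_{h-1}$ for all $h\geq2$. Our map is also a 2-embedding, so the proof of Lemma~\ref{lem:sound} gives $|e|\leq\lambda\Delta$ and \eqref{eq:long}. Some star therefore has at least $\theta r$ long words. For these words, (E3) shows that the length of $u_\tau=\hat f_\tau^+-\hat f_\tau^-$ lies in $I$. Choose $N$ of them with lengths in a common scale $[R,2R)$, where $R\geq\lambda^{-BL}\Delta/2$. Let $t$ be the largest distance between an item and its hatted copy. By (E1) and (E2),
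\[
t\leq2D_1\leq2^{2-H}D_H\leq2^{3-H}\lambda\Delta\leq2^{4-H}\lambda^{BL+1}R\leq2^{T-H}R\leq R/r.
\]
For a chosen word, (E3) gives $\|\hat f_\tau^+-o\|\leq2\alpha R+t\leq4R$, and hence $\|\hat f_\tau^--o\|\leq6R$. For two chosen words, the four distances $\|\hat f_\tau^\pm-\hat f_{\tau'}^\pm\|$ are thus at most $12R$. By (E4), each is at most $\alpha$ times any other, plus $2t$. Their squares differ by at most
\[
24R(12\delta R+2t)\leq(288\delta+48/r)R^2.
\]
By \eqref{eq:polar}, the normalized vectors $u_\tau$ satisfy \eqref{eq:orth}.

In either case we have the required unit vectors, and $48/r\leq1/(2N)$. If $288\delta\leq1/(2N)$, their Gram matrix is strictly diagonally dominant. Then $d\geq N$, and $\R^d$ contains $N$ equidistant points. Otherwise their inner products have absolute value at most $\mu=576\delta<1/2$, and the vectors themselves have spread at most
\[
\sqrt{(1+\mu)/(1-\mu)}\leq1+2\mu\leq1+4000\delta.\qedhere
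\]
\end{proof}

\citet{alon03} proved that an $N\times N$ matrix with unit diagonal and off-diagonal entries bounded in absolute value by $\mu$, where $N^{-1/2}\leq\mu<1/2$, has rank $\Omega(\log N/(\mu^2\log(1/\mu)))$. Applying this to the Gram matrix above gives the last row of Table~\ref{tab}. At the end of the trade-off, where $\delta=0$, the theorem gives $d\geq n^{1-\varepsilon}-1$, against the upper bound $n-1$ that holds for every instance.

\section{Conclusion}\label{sec:conclusion}

The hardness of partial order embedding depends neither on the geometry of the line nor on resolving near ties. Even when an exact one-dimensional embedding exists, the slack that an efficient algorithm can guarantee is governed by the packing numbers of the target space, unless $\mathrm{P}=\mathrm{NP}$. In fixed dimension, the exponents achieved by a grid are optimal both for slack and for the fraction of failed comparisons.

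Our instances specify only some of the comparisons, and the reductions depend on this freedom. We leave open how much slack is needed when the full ranking of distances is given. We also do not know whether Theorem~\ref{thm:euclid} holds for triadic comparisons alone.

\appendix
\section{Embeddability with a freely chosen norm}\label{app}

We verify that every instance has a 1-embedding in some normed space of dimension $O(\log n)$. By the Johnson--Lindenstrauss lemma, there are unit vectors $v_1,\dots,v_n$ in dimension $O(\log n)$ with $|\langle v_i,v_j\rangle|\leq1/10$ for $i\neq j$. Give the unordered pairs values $\rho_{ij}\in[1,1.1]$ that increase strictly along a topological order of $\C$. On the span of the differences $v_i-v_j$, take the norm whose unit ball is the convex hull of the points $(v_i-v_j)/\rho_{ij}$, over all ordered pairs $i\neq j$.

The functional $\langle v_i-v_j,\cdot\rangle$ is at least $1.8/1.1$ at $(v_i-v_j)/\rho_{ij}$, and at most $1.3$ at each of the other generating points. So this point lies on the boundary of the unit ball, and $v_i-v_j$ has norm exactly $\rho_{ij}$. The map $i\mapsto v_i$ therefore satisfies every comparison.

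\end{document}
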